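# Consistency of weighted algebraic fits under unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal regression recovers a straight line from many noisy points without using any knowledge of the noise beyond its isotropy. On curved contours it is inconsistent. We ask whether the weights of an algebraic fit can be chosen to repair this, and we find such weights for every analytic family of curves. The resulting fit is $\sqrt n$-consistent under small bounded isotropic errors with unknown and unequal distributions. For equal variances it attains the Kanatani–Cramér–Rao bound, to the leading order, uniformly in $n$. For Gaussian errors it does so for $n$ up to $\exp({\rm const}/\sigma^2)$. We then prove that, near the curve, no other weights give a consistent fit that is invariant under translations and dilations. Exact consistency of an invariant fit at all Gaussian noise levels is rare: it forces the curve to be a line if its size is estimated, and a closed curve to be a circle if its size is known.

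## 1. Introduction

Suppose that a curve $C_\Theta=\{{\bf x}\in\mathbb R^2: P({\bf x};\Theta)=0\}$, with $\Theta\in\mathbb R^k$, is to be recovered from measured points ${\bf x}_1,\dots,{\bf x}_n$. When $n$ is large, the random error of a fit is small and its systematic error dominates. That error depends on the distribution of the noise, which is seldom known and may change from point to point. We look for fits that have no systematic error and require no such knowledge.

We work in the *functional model*
$$
{\bf x}_i=\bar{\bf x}_i+{\bf e}_i ,
$$
where the $\bar{\bf x}_i$ are fixed unknown points of the true curve $C_{\bar\Theta}$ and the errors are independent. Our basic assumption on the errors is the following.

**Isotropy assumption.** The distribution of each ${\bf e}_i$ is invariant under rotations. These distributions are unknown and need not be equal.

We write $\sigma_i^2I$ for the covariance matrix of ${\bf e}_i$. Isotropic normal errors constitute the *Cartesian model*.

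A *weighted algebraic fit* minimizes
$$
{\cal F}(\Theta)=\sum_{i=1}^n\rho({\bf x}_i;\Theta),\qquad \rho=wP^2, \tag{1.1}
$$
where $w({\bf x};\Theta)\ge0$ is a weight function. We call $\rho$ the *loss*. The choice $w=1$ gives the simple algebraic fit (AF). The orthogonal least squares fit (OLSF) has $\rho=d^2$, where $d$ is the distance to the curve.

Chernov and Lesort [7], extending work of Kanatani [13], studied these fits for fixed $n$ and $\sigma_i=\sigma\to0$. They showed that a regular estimate that is exact on noiseless data has covariance at least $\sigma^2{\cal D}_{\min}$, to the leading order, where
$$
{\cal D}_{\min}^{-1}=\sum_{i=1}^n\frac{(\nabla_\Theta P_i)(\nabla_\Theta P_i)^T}{\|\nabla_{\bf x}P_i\|^2}. \tag{1.2}
$$
The subscript $i$ means evaluation at $(\bar{\bf x}_i;\bar\Theta)$. This is the Kanatani–Cramér–Rao (KCR) bound. They also characterized the weights that attain it. Up to a factor depending on $\Theta$, the condition is
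$$
w=\|\nabla_{\bf x}P\|^{-2}\quad\text{on the curve } P=0. \tag{1.3}
$$
Thus an efficient weight is completely free off the curve. In [8] this freedom was used to lower the cost of computation. Our question is whether it can be used to make the fit *consistent* as $n\to\infty$, and for which curves.

The usual fits are not consistent. For example, the OLSF overestimates the radius $R$ of a circle by about $\sigma^2/2R$, however large $n$ is [1, 5]. Two remedies have been developed.

The first is to cancel the term of order $\sigma^2$ in the bias [1, 2, 3, 11]. In general this leaves a term of order $\sigma^4$. Accordingly, the recent theorem of Huang [12] gives centered inference when $n\sigma^6\to0$, as against $n\sigma^2\to0$ without correction.

The second is to deconvolve the objective function, as in the corrected scores of Stefanski [19] and in adjusted least squares [14, 20]. The latter method is exactly consistent for polynomial families when the errors are normal with a common, possibly unknown, variance. See [18] for a recent method that also estimates a noise parameter along with the curve. These methods rely on a model of the noise.

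In this paper we show that neither an expansion of the bias nor a parametric noise model is needed. The squared distance to a line has constant Laplacian, and this is the property to preserve when the line is bent. It leads to a weight that satisfies (1.3) automatically and gives a consistent fit under small bounded errors (Section 2). We then prove that this choice is forced, and we study exact consistency in the Cartesian model (Section 3). For circles and ellipses the new loss is elementary (Section 4).

The function that we use as a loss is known in potential theory as the *modified Schwarz potential* [17]. We have not found it used in curve fitting.

## 2. Potential fit

Throughout this section $\Theta$ ranges over a compact convex set $K$, and $\bar\Theta$ is an interior point of $K$. The function $P$ is real analytic near $\mathbb R^2\times K$, and $\nabla_{\bf x}P\ne0$ where $P=0$. The true points lie in a compact set $W$. They must determine the curve, so we assume that for some $\gamma>0$
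$$
\frac1n\sum_{i=1}^nP(\bar{\bf x}_i;\Theta)^2\ge\gamma\|\Theta-\bar\Theta\|^2\qquad\text{for all }\Theta\in K. \tag{2.1}
$$

Let $\Delta$ denote the Laplacian in ${\bf x}$. Suppose that $\Delta\rho=2$ on the closed disk of radius $r$ about a point ${\bf y}$. Then $\rho-\frac12\|{\bf x}-{\bf y}\|^2$ is harmonic there. By the mean value property, an isotropic error satisfies
$$
E\bigl[\rho({\bf y}+{\bf e};\Theta)\bigm|\|{\bf e}\|=r\bigr]=\rho({\bf y};\Theta)+\tfrac12r^2. \tag{2.2}
$$
The last term does not involve $\Theta$. So the noise adds an unknown constant to the expected objective function and does not move its minimum.

We are thus led to the Cauchy problem
$$
\Delta U=2\ \text{ near }C_\Theta,\qquad U=0\ \text{ and }\ \nabla_{\bf x}U=0\ \text{ on }C_\Theta. \tag{2.3}
$$
We call $U$ the *potential* of the curve. It is unique in any connected neighborhood of the curve, since a harmonic function that vanishes with its gradient on an arc is zero. For a line, $U=d^2$.

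The potential always exists. The hypersurface $\{P=0\}$ in the $({\bf x},\Theta)$ space is analytic, and it is noncharacteristic for $\Delta$ because $\nabla_{\bf x}P\neq0$. The Cauchy–Kovalevskaya theorem therefore gives a solution near this hypersurface that is analytic in $({\bf x},\Theta)$. It vanishes there to the second order, so $U=wP^2$ with an analytic $w$. On the curve,
$$
2=\Delta(wP^2)=2w\|\nabla_{\bf x}P\|^2, \tag{2.4}
$$
which is exactly the efficiency condition (1.3).

The potential may have singularities away from the curve, so we cut it off. Put
$$
T_\delta=\{({\bf y}+{\bf e},\Theta):\ \Theta\in K,\ {\bf y}\in W\cap C_\Theta,\ \|{\bf e}\|\le\delta\}.
$$

**Definition.** The fit (1.1) is a *potential fit of range $\delta$* if $w$ is smooth, $w>0$ on $W\times K$, each partial derivative of $\rho$ is bounded on $\mathbb R^2\times K$, and $\Delta\rho=2$ in a neighborhood of $T_\delta$.

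Such a fit exists whenever $U/P^2$ is smooth and positive near $T_\delta$. By (2.4), this is so for all small $\delta$. Indeed, take
$$
w=\chi\,U/P^2+(1-\chi)\chi_1 .
$$
Here $0\le\chi\le1$ is a smooth cutoff, equal to one near $T_\delta$ and compactly supported in the region where $U/P^2>0$. The function $\chi_1({\bf x})\ge0$ is smooth, compactly supported and positive on $W$.

The errors enter our estimates through two numbers only:
$$
\varepsilon=\max_i\,(E\|{\bf e}_i\|^4)^{1/4},\qquad \tau=\max_i\,{\rm Prob}(\|{\bf e}_i\|>\delta).
$$
We compare the error of the fit with the random vector
$$
L=-{\cal D}_{\min}\sum_{i=1}^n\frac{\langle\nabla_{\bf x}P_i,{\bf e}_i\rangle}{\|\nabla_{\bf x}P_i\|^2}\,\nabla_\Theta P_i. \tag{2.5}
$$
This is the optimal linear term found in [7]. It has mean zero, and its covariance is exactly $\sigma^2{\cal D}_{\min}$ when all $\sigma_i=\sigma$.

**Theorem 1 (Accuracy of the potential fit).** *Let $\hat\Theta$ be a measurable minimizer over $K$ for a potential fit of range $\delta$, and assume (2.1). There are positive constants $M,\varepsilon_0,\eta$, depending only on $P,w,K,W,\delta,\bar\Theta,\gamma$, such that for every $n$ and all independent isotropic errors with $\varepsilon\le\varepsilon_0$,*
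$$
E\|\hat\Theta-\bar\Theta-L\|^2\le M\Bigl(\frac{\varepsilon^4}{n}+\tau^2\Bigr). \tag{2.6}
$$
*If the minimization is restricted to the ball $\|\Theta-\bar\Theta\|\le\eta$, then (2.6) holds for every $\varepsilon$.*

The proof is given in the Appendix. It also shows that the eigenvalues of ${\cal D}_{\min}$ are of exact order $1/n$. Hence $E\|L\|^2={\cal O}(\varepsilon^2/n)$, and the Cauchy–Schwarz inequality gives the following.

**Corollary.** *Assume the hypotheses of Theorem 1.*

*(a) If $\|{\bf e}_i\|\le\delta$ for all $i$, then $E\|\hat\Theta-\bar\Theta\|^2={\cal O}(\varepsilon^2/n)$. In particular, the fit is consistent at a fixed noise level.*

*(b) If all $\sigma_i=\sigma\to0$, with $\varepsilon={\cal O}(\sigma)$ and $n\tau^2\le\sigma^4$, then, uniformly in $n$,*
$$
E\bigl[(\hat\Theta-\bar\Theta)(\hat\Theta-\bar\Theta)^T\bigr]=\sigma^2{\cal D}_{\min}+{\cal O}(\sigma^3/n). \tag{2.7}
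$$

The left side of (2.7) is the full mean squared error, bias included. For errors bounded by $\delta$ there is no restriction on $n$. In the Cartesian model $\tau=e^{-\delta^2/2\sigma^2}$, so (2.7) holds for
$$
n\le\sigma^4e^{\delta^2/\sigma^2},
$$
in place of the range $n\ll\sigma^{-6}$ given by the usual bias correction.

The construction and the proof also apply to hypersurfaces in $\mathbb R^m$. The only change is that $r^2/2$ in (2.2) becomes $r^2/m$.

## 3. Consistency of invariant algebraic fits

Here we show that the main features of Section 2 are necessary: the choice of the loss, the analyticity of the curve, and the bound on the errors.

Let $C=\{P=0\}$ be a connected curve, where $P$ is now only $C^\infty$ and $\nabla P\neq0$ on $C$. A *loss for $C$* is a continuous, locally integrable function $\rho_0:\mathbb R^2\to[0,\infty]$ that has the form $wP^2$ near $C$, with $w$ continuous, finite and positive.

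We fit the curves ${\bf a}+sC$ by an *invariant* fit, by which we mean one with
$$
\rho({\bf x};{\bf a},s)=f(s)\,\rho_0\bigl(({\bf x}-{\bf a})/s\bigr) \tag{3.1}
$$
for a smooth $f>0$. For instance, the OLSF has $f=s^2$, and the AF for circles has $f=s^4$. The true parameter is $\bar\Theta=({\bf 0},1)$. If the family has further parameters, such as orientation or eccentricity, we freeze them at their true values.

Let the errors be copies of one isotropic vector ${\bf e}$. We say that the fit is *Fisher consistent* for ${\bf e}$ if
$$
E\rho({\bf y}+{\bf e};\bar\Theta)\le E\rho({\bf y}+{\bf e};\Theta)<\infty\qquad\text{for all }{\bf y}\in C\text{ and all }\Theta. \tag{3.2}
$$
When the expectations are finite, this condition is necessary for consistency in the functional model, because the true points may accumulate at ${\bf y}$. Lemma 5 in the Appendix makes this precise.

**Theorem 2 (Uniqueness).** *Consider an invariant fit (3.1).*

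*(a) Suppose it is Fisher consistent for every isotropic error with a smooth density supported in the disk $\|{\bf e}\|<\delta$. Then $C$ is analytic, its potential extends to the whole set $\{{\rm dist}({\bf x},C)<\delta\}$, and $\rho_0={\rm const}\cdot U$ on that set. Moreover, $f'(1)=2f(1)$.*

*(b) Suppose it is Fisher consistent in the Cartesian model for all $\sigma$ in some open interval. Then $C$ is a straight line and $\rho_0={\rm const}\cdot d^2$.*

*In both parts it is enough to assume (3.2) for $\Theta$ near $\bar\Theta$.*

If (a) is applied to every curve of the family, it gives $f(s)={\rm const}\cdot s^2$. So the loss of each curve is its potential, up to one common factor. Note that efficiency was not assumed. By (2.4), *an invariant fit that is consistent in this sense is automatically efficient*.

Conversely, a closed analytic curve does have an invariant potential fit. Take $f=s^2$ and a smooth $\rho_0$ that equals $U$ near $C$, is positive off $C$, and is constant far away.

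Part (b) characterizes orthogonal regression for lines. It also shows that, for curved contours and invariant fits, the exponentially small term $\tau^2$ in (2.6) cannot simply be dropped.

The proof of (b) uses dilations in an essential way. When the size of the curve is known, a new exception appears.

**Theorem 3 (Curves of known size).** *Let $C$ be a smooth simple closed curve, and consider fits $\rho({\bf x};{\bf a})=\rho_0({\bf x}-{\bf a})$ of its translates, ${\bf a}\in\mathbb R^2$. A loss that is Fisher consistent in the Cartesian model for all $\sigma>0$ exists if and only if $C$ is a circle.*

The loss for the circle is constructed in the next section. Theorem 2 and the rest of Theorem 3 are proved in the Appendix. We do not know the answer for unbounded curves of known size. Both theorems concern fits of the form (1.1), and they do not exclude estimates of other kinds, such as adjusted least squares.

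## 4. Circle and ellipse fits

Consider the circle with center ${\bf a}$ and radius $R$, and put $r=\|{\bf x}-{\bf a}\|$. The solution of (2.3) is
$$
U(r)=\tfrac12(r^2-R^2)-R^2\ln(r/R). \tag{4.1}
$$
It is positive for $r\ne R$ and singular only at the center. Hence potential fits exist for every range $\delta<\min_KR$.

Without the cutoff, the fit has a simple form. Since $\partial U/\partial R=-2R\ln(r/R)$, the best radius for a given center is the geometric mean of the distances $r_i=\|{\bf x}_i-{\bf a}\|$. Eliminating $R$ gives
$$
\frac1n\sum_{i=1}^nr_i^2-\Bigl(\prod_{i=1}^nr_i^2\Bigr)^{1/n}\ \to\ \min,\qquad \hat R=\Bigl(\prod_{i=1}^nr_i\Bigr)^{1/n}. \tag{4.2}
$$
So the center is the point at which the arithmetic and geometric means of the squared distances are closest.

The noise need not be small here. The mean of (4.1) over a circle of radius $t$, centered at distance $r$ from ${\bf a}$, equals
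$$
U(\max\{r,t\})+\tfrac12\min\{r,t\}^2 .
$$
Also, $U(t)\ge t^2/2$ whenever $t\le R/\sqrt e$. Hence (3.2) holds within the family of all circles with $R\ge R_0$, for every isotropic error bounded by $R_0/\sqrt e\approx0.61R_0$.

By Theorem 2, no invariant fit is Fisher consistent for all errors in a range $\delta>R$. For circles this limit applies to every estimate. A uniformly distributed point on a circle of radius $R$, plus an isotropic error of length $R'>R$, has the same distribution as it does with $R$ and $R'$ interchanged.

In the Cartesian model the bias of the radius can be found exactly. Fix the center at its true position. The mean of $\ln r$, given $\|{\bf e}\|$, is $\ln\max\{R,\|{\bf e}\|\}$. Therefore, as $n\to\infty$,
$$
\ln(\hat R/R)\ \to\ \int_R^\infty e^{-t^2/2\sigma^2}\,\frac{dt}{t}. \tag{4.3}
$$
The OLSF and AF estimates of the radius tend to $Er$ and $(R^2+2\sigma^2)^{1/2}$, respectively. Table 1 is computed from these expressions.

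| $\sigma/R$ | OLSF | AF | Fit (4.2) |
|---|---|---|---|
| 0.1 | $5.0\cdot10^{-3}$ | $1.0\cdot10^{-2}$ | $1.9\cdot10^{-24}$ |
| 0.2 | $2.0\cdot10^{-2}$ | $3.9\cdot10^{-2}$ | $1.4\cdot10^{-7}$ |
| 0.3 | $4.6\cdot10^{-2}$ | $8.6\cdot10^{-2}$ | $3.0\cdot10^{-4}$ |

*Table 1. Limiting relative bias of the radius in the Cartesian model, with the center known.*

Now let the radius be known and the center unknown. Let $j\approx3.8317$ be the first positive zero of the Bessel function $J_1=-J_0'$, and put
$$
\rho_0({\bf x})=J_0(j\|{\bf x}\|/R)-J_0(j). \tag{4.4}
$$
The function $J_0^2+J_1^2$ is strictly decreasing on $(0,\infty)$. So $J_0$ attains its global minimum on $[0,\infty)$ only at $j$, and $J_0''(j)=-J_0(j)>0$. Thus $\rho_0=w\cdot(\|{\bf x}\|^2-R^2)^2$ with a positive weight that is constant on the circle. By (1.3), the fit is efficient.

Since $J_0(j\|{\bf x}\|/R)$ is an average of plane waves of frequency $j/R$, a normal error gives
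$$
E\rho_0({\bf x}+{\bf e})=q\,\rho_0({\bf x})+(q-1)J_0(j),\qquad q=e^{-j^2\sigma^2/2R^2}>0. \tag{4.5}
$$
This proves the "if" part of Theorem 3. Under (2.1), the minimizer over $K$ is in fact $\sqrt n$-consistent for any bounded sequence of unknown $\sigma_i$, however large the bound (see the remark after Lemma 3).

Lastly, take the ellipse $x^2/A^2+y^2/B^2=1$ with $A>B$, and put $c=\sqrt{A^2-B^2}$. We use the elliptic coordinates
$$
x=c\cosh\xi\cos\omega,\qquad y=c\sinh\xi\sin\omega .
$$
If $r_1,r_2$ are the distances to the foci $(-c,0)$ and $(c,0)$, then $\cosh\xi=(r_1+r_2)/2c$ and $\cos\omega=(r_1-r_2)/2c$. The ellipse is the curve $\xi=\xi_0$, where $c\cosh\xi_0=A$. With $\nu=\xi-\xi_0$, its potential is
$$
U=(A^2\sin^2\omega+B^2\cos^2\omega)\sinh^2\nu+\tfrac12AB\,(\sinh2\nu-2\nu). \tag{4.6}
$$
Indeed, $U$ vanishes to the second order at $\nu=0$, and $U_{\xi\xi}+U_{\omega\omega}=c^2(\cosh2\xi-\cos2\omega)$ is twice the Jacobian of the coordinates. Unlike the distance to an ellipse, (4.6) does not require solving a quartic equation.

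For fixed $\xi$, the value of $U$ is smallest at $\omega=0$. There $U_\xi=2Bc\sinh\nu\sinh\xi$ has the sign of $\nu$, so $U>0$ off the ellipse. The function $U$ is smooth off the segment joining the foci, and this segment is at distance $A-c$ from the ellipse. Hence every range $\delta<\min_K(A-c)$ is available.

On the other hand, on the major axis
$$
U_x=\frac{2B}{c^2}\bigl(A\sqrt{x^2-c^2}-Bx\bigr),\qquad x>c,
$$
which has no analytic continuation through the focus. By Theorem 2, the distance $A-c$ from a vertex to the nearer focus is the exact limit on the range of an invariant ellipse fit.

## Appendix

We prove the three theorems in a series of short lemmas.

### Proof of Theorem 1

The letter $M$ denotes constants of the kind allowed in the theorem. Write ${\cal F}/n=\bar F+b+Z$, where
$$
\bar F(\Theta)=\frac1n\sum\rho(\bar{\bf x}_i;\Theta),\qquad b=\frac{E{\cal F}}n-\bar F,\qquad Z=\frac{{\cal F}-E{\cal F}}n .
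$$
We have $\bar F(\bar\Theta)=0$. By (2.1),
$$
\bar F(\Theta)\ge\gamma'\|\Theta-\bar\Theta\|^2,\qquad\gamma'=\gamma\min_{W\times K}w>0. \tag{A.1}
$$
By (2.4), the Hessian of $\bar F$ at $\bar\Theta$ is $H=\frac2n{\cal D}_{\min}^{-1}$. Hence $2\gamma'I\le H\le MI$. Put $h=\hat\Theta-\bar\Theta$ and $\zeta=\|Z\|_{C^2(K)}$.

**Lemma 1.** *We have $|b|\le M\varepsilon^2$ on $K$. There is $\eta>0$ such that $\|\nabla b\|\le M\tau$ on the ball $\|\Theta-\bar\Theta\|\le\eta$.*

*Proof.* The first bound follows from Taylor's formula and $E{\bf e}_i=0$.

By compactness, we can choose a ball about $\bar\Theta$, inside the interior of $K$, with the following property. For every $\Theta$ in the ball, $\Delta\rho(\cdot\,;\Theta)=2$ on all closed disks of radius $\delta$ centered on $W\cap C_{\bar\Theta}$. By (2.2), the event $\|{\bf e}_i\|\le\delta$ then contributes to $E[\rho({\bf x}_i;\Theta)-\rho(\bar{\bf x}_i;\Theta)]$ an amount independent of $\Theta$. The complementary event has probability at most $\tau$, and $\nabla_\Theta\rho$ is bounded. ∎

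**Lemma 2.** *We have $E\zeta^4\le M\varepsilon^4/n^2$.*

*Proof.* Fix an integer $l>2+k/2$, so that the Sobolev space $H^l$ on the interior of $K$ embeds in $C^2(K)$. The function $Y_i=\rho({\bf x}_i;\cdot)-\rho(\bar{\bf x}_i;\cdot)$ has norm at most $M\|{\bf e}_i\|$ in $H^l$. The vectors $X_i=Y_i-EY_i$ of this Hilbert space are independent and centered, and $nZ=\sum X_i$. Expanding the scalar products gives
$$
E\Bigl\|\sum X_i\Bigr\|^4\le\sum E\|X_i\|^4+3\Bigl(\sum E\|X_i\|^2\Bigr)^2\le Mn^2\varepsilon^4 .\qquad∎
$$

**Lemma 3.** *We have $\|h\|\le M(\zeta+\tau)$.*

*Proof.* The inequality ${\cal F}(\hat\Theta)\le{\cal F}(\bar\Theta)$ and (A.1) give
$$
\gamma'\|h\|^2\le|b(\hat\Theta)-b(\bar\Theta)|+M\zeta\|h\| .
$$
If $\|h\|\le\eta$, the first term on the right is at most $M\tau\|h\|$. If $\|h\|>\eta$, it is at most $M\varepsilon_0^2$, which is less than $\gamma'\|h\|^2/2$ for a suitable $\varepsilon_0$. The claim follows in both cases. The second case does not occur for the restricted minimizer, and this is the only place where $\varepsilon_0$ is used. ∎

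*Remark.* For the loss (4.4), formula (4.5) gives $E{\cal F}(\Theta)-E{\cal F}(\bar\Theta)\ge(\min_i q_i)\,n\bar F(\Theta)$, where $q_i$ corresponds to $\sigma_i$. The same argument yields $\|h\|\le M\zeta/\min_i q_i$. By Lemma 2, $E\|h\|^2={\cal O}(1/n)$ when the $\sigma_i$ are bounded.

**Lemma 4.** *We have $\|h+H^{-1}\nabla Z(\bar\Theta)\|\le M(\zeta^2+\tau)$.*

*Proof.* If $\|h\|<\eta$, then $\nabla{\cal F}(\hat\Theta)=0$. Expanding $\nabla\bar F$ and $\nabla Z$ about $\bar\Theta$ and using Lemma 1, we get
$$
\|Hh+\nabla Z(\bar\Theta)\|\le M(\|h\|^2+\zeta\|h\|+\tau).
$$
Now apply Lemma 3 and $\tau\le1$.

If $\|h\|\ge\eta$, then Lemma 3 bounds $\zeta+\tau$ from below by a positive constant. The quantity to be estimated is at most $M(\zeta+\tau)$, hence at most $M(\zeta+\tau)^2$. ∎

To finish the proof, we expand $\nabla_\Theta\rho$ in ${\bf x}$. By (2.4),
$$
\nabla_\Theta\rho({\bf x}_i;\bar\Theta)=2\,\frac{\langle\nabla_{\bf x}P_i,{\bf e}_i\rangle}{\|\nabla_{\bf x}P_i\|^2}\,\nabla_\Theta P_i+Q_i,\qquad\|Q_i\|\le M\|{\bf e}_i\|^2 .
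$$
Therefore
$$
-H^{-1}\nabla Z(\bar\Theta)=L-\frac1nH^{-1}\sum(Q_i-EQ_i).
$$
By independence, the last term has second moment at most $M\varepsilon^4/n$. Together with Lemmas 2 and 4, this gives (2.6). Theorem 1 is proved.

### Proof of Theorem 2

We first justify condition (3.2), by the classical argument of Wald [21].

**Lemma 5.** *Let the errors be independent copies of ${\bf e}$, and let the expectations in (3.2) be finite. Fix any finite list of points of $C$. Suppose that a minimizer of (1.1) over a set $K$ tends to $\bar\Theta$ in probability whenever the true points run periodically through a finite list containing the fixed one. Then (3.2) holds for all $\Theta\in K$.*

*Proof.* Add $N$ copies of ${\bf y}$ to the fixed list. Let $\rho^\beta({\bf x})$ be the infimum of $\rho({\bf x};\Theta')$ over $\|\Theta'-\bar\Theta\|\le\beta$. With probability tending to one,
$$
\sum\rho^\beta({\bf x}_i)\le{\cal F}(\hat\Theta)\le\sum\rho({\bf x}_i;\Theta).
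$$
By the law of large numbers, the outer inequality holds for the expectations summed over one period. Let $\beta\to0$ and use monotone convergence. Then divide by $N$ and let $N\to\infty$. ∎

We now assume the hypothesis of (a) or of (b), and we put $\delta=\infty$ in case (b). For ${\bf y}\in C$, let $m(t)$ and ${\bf m}(t)$ be the means of $\rho_0({\bf y}+{\bf e})$ and $\rho_0({\bf y}+{\bf e})\,{\bf e}$ over the circle $\|{\bf e}\|^2=t$.

**Lemma 6.** *We have $f'(1)=2f(1)$. For almost all $t<\delta^2$ we have ${\bf m}(t)=0$ and $m(t)=\kappa t/2$, where $\kappa>0$ does not depend on ${\bf y}$.*

*Proof.* Put $\alpha=f'(1)/f(1)$ and $\kappa=w({\bf y})\|\nabla P({\bf y})\|^2>0$. As $t\to0$,
$$
{\bf m}(t)\to0,\qquad m(t)=\kappa t/2+o(t). \tag{A.2}
$$
If the error has density $g(\|{\bf e}\|^2)$, then
$$
E\rho({\bf y}+{\bf e};{\bf a},s)=s^2f(s)\int\rho_0({\bf x})\,g(\|s{\bf x}+{\bf a}-{\bf y}\|^2)\,d{\bf x}.
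$$
We may differentiate under the integral sign. In case (b), a slightly larger $\sigma$ supplies a dominating function. By (3.2), the derivatives in ${\bf a}$ and in $s$ vanish at $({\bf 0},1)$. Using the first relation to simplify the second, we obtain
$$
\int_0^\infty{\bf m}\,g'\,dt=0,\qquad\int_0^\infty m\,[(\alpha+2)g+2tg']\,dt=0. \tag{A.3}
$$

In case (a), these relations extend by linearity to all $g\in C_c^\infty(0,\delta^2)$. So ${\bf m}'=0$ and $2tm'=\alpha m$ in the sense of distributions. With (A.2), this gives ${\bf m}=0$, $\alpha=2$ and $m=\kappa t/2$.

In case (b), we take $g=e^{-\lambda t}$ with $\lambda$ in an interval. The Laplace transform of ${\bf m}$ vanishes on that interval, so ${\bf m}=0$. The transform $\tilde m$ of $m$ satisfies $(\alpha+2)\tilde m+2\lambda\tilde m'=0$. By analyticity, $\tilde m={\rm const}\cdot\lambda^{-1-\alpha/2}$ for all large $\lambda$. By (A.2), $\tilde m\sim\kappa/2\lambda^2$ as $\lambda\to\infty$. Again $\alpha=2$ and $m=\kappa t/2$.

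Finally, let $\varphi$ be a smooth radial density with compact support in $\|{\bf e}\|<\delta$. Since ${\bf m}=0$, the gradient of $\rho_0*\varphi$ vanishes on $C$. So $\rho_0*\varphi$ is constant on $C$. Its value at ${\bf y}$ is $\frac\kappa2\int\|{\bf e}\|^2\varphi\,d{\bf e}$, hence $\kappa$ is constant. ∎

We normalize $\rho_0$ so that $\kappa=1$. The next proof adapts the classical moment argument for spherical means [9, Ch. VI].

**Lemma 7.** *The distribution $T=\Delta\rho_0-2$ vanishes on the set $\{{\rm dist}({\bf x},C)<\delta\}$.*

*Proof.* Let ${\cal G}$ be the space of smooth functions on $[0,\infty)$ with compact support in $[0,\delta^2)$. It is closed under multiplication by $t$, and each of its elements is the derivative of another one. We prove by induction on $l\ge1$ that
$$
\langle T,\ p({\bf x})\,g(\|{\bf x}-{\bf y}\|^2)\rangle=0 \tag{A.4}
$$
for all ${\bf y}\in C$, all $g\in{\cal G}$ and all polynomials $p$ of degree at most $l$.

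Put $\varphi({\bf e})=g(\|{\bf e}\|^2)$. Then $T*\varphi=\rho_0*\Delta\varphi-2\int\varphi$, and $\Delta\varphi$ is radial. By Lemma 6, at every point of $C$,
$$
T*\varphi=\int\tfrac12\|{\bf e}\|^2\Delta\varphi\,d{\bf e}-2\int\varphi\,d{\bf e}=0,\qquad\nabla(T*\varphi)=0 .
$$
This is (A.4) for $l=1$.

Assume (A.4) for some $l\ge1$. Let $X,Y$ be the tangential and normal components of ${\bf x}-{\bf y}$. Differentiating (A.4) as ${\bf y}$ moves along $C$, with $p$ fixed, gives (A.4) for $Xp$. The only monomial of degree $l+1$ that remains is
$$
Y^{l+1}=Y^{l-1}\|{\bf x}-{\bf y}\|^2-X\cdot XY^{l-1}.
$$
Its second term has just been covered, and in its first term the factor $\|{\bf x}-{\bf y}\|^2$ can be absorbed into $g$. This completes the induction.

Thus all moments of the compactly supported distribution $g(\|{\bf x}-{\bf y}\|^2)\,T$ vanish. Its Fourier transform is entire and has zero Taylor series, so the distribution is zero. Since $g$ and ${\bf y}$ are arbitrary, the lemma follows. ∎

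By Weyl's lemma and continuity, $\rho_0$ is analytic on this set and solves (2.3). At each point of $C$, one of $\partial_x^2\rho_0$ and $\partial_y^2\rho_0$ is nonzero. So $C$ coincides locally with a regular analytic curve $\partial_x\rho_0=0$ or $\partial_y\rho_0=0$. This proves (a).

In case (b) we have $\Delta\rho_0=2$ on the whole plane. Put $z=x+iy$. The function $S(z)=\bar z-2\,\partial\rho_0/\partial z$ is entire and equals $\bar z$ on $C$, so it is the Schwarz function of $C$. Only lines have entire Schwarz functions [10], and we recall the reason. The map $\Phi=\overline S$ fixes $C$ pointwise, so the entire function $\Phi\circ\Phi$ is the identity. Then $S$ is injective, hence affine, and the fixed set of $\Phi$ is a line. By uniqueness in (2.3), $\rho_0=d^2$. Theorem 2 is proved.

### Proof of Theorem 3

Suppose that a loss with the stated property exists. Let $\Omega$ be the domain bounded by $C$. We reduce the problem to a symmetry question for the heat equation. Related questions, on stationary isothermic surfaces, were studied by Magnanini and Sakaguchi [15].

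**Lemma 8.** *The curve $C$ is analytic, and there are $\mu>0$ and $v\in C^\infty(\bar\Omega)$ such that*
$$
\Delta v+\mu v=\mu\ \text{ and }\ v\ge0\ \text{ in }\Omega,\qquad v=0\ \text{ and }\ \nabla v=0\ \text{ on }C. \tag{A.5}
$$

*Proof.* Put $u({\bf x},t)=E\rho_0({\bf x}+{\bf e})$, where $\sigma^2=2t$. This function is finite, is analytic in ${\bf x}$, and solves $u_t=\Delta u$. By (3.2), $u(\cdot,t)$ attains its global minimum $u_*(t)$ at every point of $C$. In particular $\nabla u=0$ on $C$, so $u$ solves the Neumann problem in $\Omega$.

As $t\to0$, $u$ tends to $\rho_0$ in $L^1(\Omega)$. So $u(\cdot,t_0)$ is not constant in $\Omega$ for some $t_0>0$. Expand it in Neumann eigenfunctions. Let $c_0$ be the constant term, and let $\psi\neq0$ be the component with the smallest positive eigenvalue $\mu$ that occurs. As $t\to\infty$,
$$
e^{\mu(t-t_0)}(u-c_0)\to\psi
$$
in every Sobolev norm, hence in $C^1(\bar\Omega)$. Therefore $\psi$ equals a constant $-\beta$ on $C$, its gradient vanishes on $C$, and $\psi\ge-\beta$ in $\Omega$. Since $\psi\neq0$ has mean zero, $\beta>0$. The function $v=1+\psi/\beta$ satisfies (A.5).

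Also $u_*(t)-c_0\sim-\beta e^{-\mu(t-t_0)}$, so $u_*'(t)\ne0$ for some $t$. At that time $\nabla u=0$ and $\Delta u\neq0$ on $C$. As in the proof of Theorem 2(a), $C$ is analytic. ∎

Without the inequality $v\ge0$, problem (A.5) is Schiffer's overdetermined problem. The inequality comes from the fact that the fit is a global minimizer. It allows us to use Serrin's method of moving planes [16], with the small-domain argument of Berestycki and Nirenberg [4]. We give the details because $v$ may have zeros inside $\Omega$.

**Lemma 9.** *The curve $C$ has an axis of symmetry in every direction.*

*Proof.* Extend $v$ by zero to a function $V$ on the plane. Then $V\in C^{1,1}$, and $\Delta V+\mu V=\mu{\bf 1}_\Omega$ almost everywhere. Fix a unit vector ${\bf n}$. Let $\Pi_s$ be the half-plane $\langle{\bf x},{\bf n}\rangle>s$, and let ${\bf x}^s$ be the reflection of ${\bf x}$ in $\partial\Pi_s$. Put
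$$
D_s({\bf x})=V({\bf x}^s)-V({\bf x}),\qquad N_s=\{{\bf x}\in\Pi_s:\ D_s({\bf x})<0\}\subset\Omega .
$$
Almost everywhere in $\Omega$ we have
$$
\Delta D_s+\mu D_s=\mu\,({\bf 1}_\Omega({\bf x}^s)-1)\le0. \tag{A.6}
$$

Let $G=-D_s$ on $N_s$ and $G=0$ elsewhere. This function is Lipschitz, because $D_s=0$ on $\partial\Pi_s$. Multiplying (A.6) by $G$ and integrating gives $\int\|\nabla G\|^2\le\mu\int G^2$. On the other hand, the Faber–Krahn inequality gives $\int G^2\le{\rm const}\cdot|N_s|\int\|\nabla G\|^2$, where $|N_s|$ is the area. So $N_s$ is empty whenever its area is below a fixed positive threshold.

Let $s_*$ be the supremum of those $s$ for which $N_s$ is nonempty. It is finite, and $D_{s_*}\ge0$ on $\Pi_{s_*}$ by continuity. Put $\Sigma=\Omega\cap\Pi_{s_*}$. If $D_{s_*}$ were positive almost everywhere in $\Sigma$, dominated convergence would give $|N_s|\to0$ as $s\uparrow s_*$. This contradicts the definition of $s_*$. Hence $D_{s_*}$ vanishes on a subset of $\Sigma$ of positive area.

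The function $v$ is analytic in $\Omega$ and is not identically zero, so $v>0$ almost everywhere. Since $D_{s_*}\ge0$, almost every point of $\Sigma$ is reflected into $\Omega$. This has two consequences. The reflection of $\bar\Sigma$ lies in $\bar\Omega$, and the right side of (A.6) vanishes almost everywhere in $\Sigma$. Therefore $D_{s_*}$ is analytic in $\Sigma$ and vanishes identically on some component $\Sigma_0$.

A point of $\bar\Sigma_0$ farthest from the line $\partial\Pi_{s_*}$ belongs to $C$. Let $\Gamma$ be the component of $C\cap\Pi_{s_*}$ containing it. Since $\bar\Omega$ has points on both sides of the line, $\Gamma$ is an arc with endpoints on the line. Locally $\Omega$ lies on one side of $C$, so $\Gamma\cap\bar\Sigma_0$ is both open and closed in $\Gamma$. Thus $\Gamma\subset\bar\Sigma_0$.

It follows that the reflection of $\bar\Gamma$ is a connected subset of $\{{\bf x}\in\bar\Omega:v=0\}$, and it meets $C$ at the endpoints of $\Gamma$. By (A.5), the second normal derivative of $v$ on $C$ equals $\mu>0$. So $v>0$ at all points of $\Omega$ near $C$, and $C$ is a connected component of this zero set. Hence the reflection of $\Gamma$ lies in $C$.

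Now $C$ and its mirror image are analytic simple closed curves with a common arc, so they coincide. ∎

Every axis of symmetry passes through the centroid of $\Omega$. By Lemma 9, $C$ is invariant under all rotations about that point, so it is a circle. Theorem 3 is proved.

## References

1. A. Al-Sharadqah and N. Chernov, Error analysis for circle fitting algorithms, *Electron. J. Statist.* **3** (2009), 886–911.
2. A. Al-Sharadqah and N. Chernov, A doubly optimal ellipse fit, *Comput. Statist. Data Anal.* **56** (2012), 2771–2781.
3. Y. Amemiya and W. A. Fuller, Estimation for the nonlinear functional relationship, *Ann. Statist.* **16** (1988), 147–160.
4. H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method, *Bol. Soc. Brasil. Mat.* **22** (1991), 1–37.
5. M. Berman, Large sample bias in least squares estimators of a circular arc center and its radius, *Comput. Vision Graphics Image Process.* **45** (1989), 126–128.
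6. N. Chernov, *Circular and Linear Regression: Fitting Circles and Lines by Least Squares*, Chapman & Hall/CRC, 2010 (general background).
7. N. Chernov and C. Lesort, Statistical efficiency of curve fitting algorithms, *Comput. Statist. Data Anal.* **47** (2004), 713–728; arXiv:cs/0303015.
8. N. Chernov, C. Lesort and N. Simányi, On the complexity of curve fitting algorithms, arXiv:cs/0308023.
9. R. Courant and D. Hilbert, *Methods of Mathematical Physics*, Vol. II, Interscience, 1962.
10. P. J. Davis, *The Schwarz Function and Its Applications*, Mathematical Association of America, 1974.
11. I. Fazekas, A. Kukush and S. Zwanzig, Correction of nonlinear orthogonal regression estimator, *Ukrainian Math. J.* **56** (2004).
12. H.-H. Huang, Identification and curvature bias for shared inputs in multichannel dynamical models, arXiv:2610.33642.
13. K. Kanatani, Cramer–Rao lower bounds for curve fitting, *Graph. Models Image Process.* **60** (1998), 93–99.
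14. A. Kukush, I. Markovsky and S. Van Huffel, Consistent estimation in an implicit quadratic measurement error model, *Comput. Statist. Data Anal.* **47** (2004), 123–147.
15. R. Magnanini and S. Sakaguchi, Matzoh ball soup: heat conductors with a stationary isothermic surface, *Ann. of Math.* **156** (2002), 931–946.
16. J. Serrin, A symmetry problem in potential theory, *Arch. Rational Mech. Anal.* **43** (1971), 304–318.
17. H. S. Shapiro, *The Schwarz Function and Its Generalization to Higher Dimensions*, Wiley, 1992.
18. O. M. Sleem, S. Kiani and C. M. Lagoa, RAIN-FIT: Learning of fitting surfaces and noise distribution from large data sets, arXiv:2604.03491.
19. L. A. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, *Comm. Statist. Theory Methods* **18** (1989), 4335–4358.
20. K. Usevich and I. Markovsky, Adjusted least squares fitting of algebraic hypersurfaces, arXiv:1412.2291.
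21. A. Wald, Note on the consistency of the maximum likelihood estimate, *Ann. Math. Statist.* **20** (1949), 595–601.
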